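\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{theorem}[definition]{Theorem}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\cL}{\mathcal L}
\newcommand{\cI}{\mathcal I}
\newcommand{\cG}{\mathcal G}
\newcommand{\cV}{\mathcal V}
\newcommand{\cR}{\mathcal R}
\newcommand{\fm}{\mathfrak m}
\newcommand{\fp}{\mathfrak p}
\newcommand{\be}{\mathbf e}
\newcommand{\bi}{\mathbf i}
\newcommand{\bj}{\mathbf j}
\newcommand{\rs}{\mathrm s}
\newcommand{\rf}{\mathrm f}
\newcommand{\trace}{\operatorname{tr}}
\newcommand{\pn}[1]{\|#1\|_{\pi}}

\title{Coupled Lyapunov equations of optimal size for the Gramians of systems driven by fractional Brownian motion}
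\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the finite-horizon Gramians of linear Young equations driven by $q$ independent fractional Brownian motions with Hurst parameter $H\in(1/2,1)$. These Gramians identify the dominant subspaces of the system, but for lack of a Lyapunov equation they have been estimated by sampling. We show that they can be computed from $M$ coupled Lyapunov equations with constant coefficients, with an error that decays faster than any power of $M$. An error $\epsilon$ in the trace norm, for normalized input or output matrices, is reached with
\[
\log M=\Big(\frac32+o(1)\Big)\Big(\frac{q\,\zeta(3)}{\pi^2H}\Big)^{1/3}\Big(\log\frac1\epsilon\Big)^{2/3}.
\]
The estimate holds uniformly in the state dimension and the stiffness, given a fixed horizon, an upper bound on the logarithmic norm of the drift and a bound on the noise matrices. We also prove that the exponent and the constant are optimal for this class of systems, among all linear moment closures whose scalar, possibly time-dependent, coefficients do not depend on the system. In particular, no finite closure of this kind is exact, whereas one equation suffices for $H=1/2$. The optimal equations result from balancing the memory of the noise and truncating a moment hierarchy accordingly.
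\end{abstract}

\section{Introduction}

Balancing-related model order reduction (MOR) rests on two properties of Gramians. Their eigenspaces separate important from unimportant states, and they solve Lyapunov equations, which makes them computable \cite{Moore}. Both properties carry over from deterministic systems to Ito equations \cite{BR}. Jamshidi and Redmann \cite{JR} established the first one for systems driven by a fractional Brownian motion (fBm) with $H>1/2$. They identified the absence of the second as the main computational obstacle and turned to empirical Gramians, leaving open whether the observability Gramian is tractable even by sampling. Redmann and Riedel \cite{RR} used Lyapunov equations of an associated Ito system to remove exactly redundant states from rough differential equations. Those equations do not yield the Gramians of the fractional system.\smallskip

In this paper, we provide the link between the exact Gramians of \cite{JR} and Lyapunov equations, and we determine how many equations it takes. We fix $H\in(1/2,1)$, the number $q$ of drivers and a finite horizon. We consider systems of every dimension whose drift has a bounded logarithmic norm from above and whose noise matrices are bounded. Let $M(\epsilon)$ be the least number of coupled Lyapunov equations, with coupling coefficients independent of the system, that deliver the Gramians of all these systems with normalized trace norm error $\epsilon$. Theorem \ref{main} gives the exact asymptotics of $\log M(\epsilon)$, which is of order $(\log(1/\epsilon))^{2/3}$. Hence $M(\epsilon)=\epsilon^{-o(1)}$, compared with the order of $\epsilon^{-2}$ samples in a Monte-Carlo method. The upper bound is constructive and covers both Gramians.\smallskip

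The starting point of the construction is classical. Moments of linear equations with Ornstein-Uhlenbeck coefficients satisfy an infinite hierarchy, which goes back to Kubo and Tanimura \cite{Kubo,TK}. Truncations of such hierarchies are analyzed in \cite{CLSW,Vadimov}. Power-law memory can be approximated by a polylogarithmic number of exponentials \cite{BB,BM,HDW}, and lower bounds for such approximations are given in \cite{Song}. However, these results count the modes of the noise, and the number of moment equations is far larger. The closest result we know is due to Vilkoviskiy and Abanin \cite{VA}. For a quantum spin coupled to an Ohmic bath, they combine exponential sums with a cut-off of the hierarchy and obtain a size of order $\epsilon^{-2}$ at a fixed horizon. We reach a subpolynomial size by applying MOR to the noise itself. We diagonalize a time-weighted Gramian of its memory and truncate the hierarchy according to products of the eigenvalues. The same products govern the singular values of a Hankel operator that every closure has to approximate, and this yields the matching lower bound.\smallskip

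Section \ref{sec2} collects estimates for Gaussian moments. Section \ref{sec3} introduces the setting and states the main theorem. In Section \ref{sec4}, we determine the spectrum of the Gramian of the noise. The coupled Lyapunov equations are constructed and analyzed in Section \ref{sec5}, and their optimality is proved in Section \ref{sec6}. Section \ref{sec7} draws consequences for MOR.

\section{Fractional Brownian motion and Gaussian moments}\label{sec2}

Let $W_1^H,\dots,W_q^H$ be independent fBms with $H\in(1/2,1)$, and fix $T>0$. The covariance of two increments of $W_i^H$ is the integral of $\rho(|t-s|)$ over the corresponding rectangle, where
\begin{equation}\label{rho}
\rho(s)=H(2H-1)s^{2H-2}=c_H\int_0^\infty e^{-\lambda s}\lambda^{1-2H}\,d\lambda,\qquad c_H=\frac{H(2H-1)}{\Gamma(2-2H)}.
\end{equation}
Integrals with respect to $W_i^H$ are Young integrals and are written as $\circ\, dW_i^H$.

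A \emph{configuration} in $(0,t)$ is a set $\xi=\{(t_1,i_1),\dots,(t_k,i_k)\}$ with $0<t_1<\dots<t_k<t$, labels $i_l\in\{1,\dots,q\}$ and length $|\xi|=k\ge0$. The symbol $\int_{\Delta(t)}d\xi$ means summation over the length and the labels, and Lebesgue integration over the times. The reflection $\bar\xi$ replaces each $t_l$ by $t-t_l$. For $\varrho\in L^1(0,T)$, we set
\[
\fm_\varrho(\xi)=\sum_{\text{pairings of }\{1,\dots,k\}}\ \prod_{\text{pairs }\{l,l'\}}\delta_{i_li_{l'}}\,\varrho(|t_l-t_{l'}|).
\]
This equals one for $k=0$ and zero for odd $k$. Estimates of the following kind are known for Gaussian environments in physics \cite{MSHP}.

\begin{lemma}\label{pairing}
Let $\beta>0$, $t\le T$ and $\|\varrho\|_{L^1},\|\varrho'\|_{L^1}\le a$. Then
\[
\int_{\Delta(t)}\beta^{|\xi|}|\fm_\varrho|\,d\xi\le e^{q\beta^2Ta},\qquad
\int_{\Delta(t)}\beta^{|\xi|}|\fm_\varrho-\fm_{\varrho'}|\,d\xi\le q\beta^2Te^{q\beta^2Ta}\|\varrho-\varrho'\|_{L^1}.
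\]
\end{lemma}
\begin{proof}
For length $2l$, symmetry allows us to integrate over $(0,t)^{2l}$ and divide by $(2l)!$. There are $(2l)!/(2^ll!)$ pairings, and each pair contributes at most $2qTa$. Hence this length contributes at most $(q\beta^2Ta)^l/l!$. For the difference, we telescope each product, which replaces $a^l$ by $la^{l-1}\|\varrho-\varrho'\|_{L^1}$. Summation over $l$ gives both claims.
\end{proof}

\section{Setting and Lyapunov closures}\label{sec3}

\subsection{The system and its Gramians}

We consider the system
\begin{equation}\label{sys}
dx(t)=[Ax(t)+Bu(t)]\,dt+\sum_{i=1}^qN_ix(t)\circ dW_i^H(t),\qquad y(t)=Cx(t),\qquad t\in[0,T],
\end{equation}
with $A,N_i\in\R^{n\times n}$, $B\in\R^{n\times m}$ and $C\in\R^{p\times n}$. Let $\Phi$ be its fundamental solution with $\Phi(0)=I$. The Gramians of \cite{JR} are
\[
P_T=\int_0^TZ(t)\,dt,\quad Z(t)=\E\big[\Phi(t)BB^\top\Phi(t)^\top\big],\qquad Q_T=\int_0^T\E\big[\Phi(t)^\top C^\top C\Phi(t)\big]\,dt.
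\]
Initial states in the range of a matrix $X_0$ are covered by replacing $B$ with $[B\ \ X_0]$.

We fix $\mu\ge0$ and $\nu>0$ and call a system \emph{admissible} if
\begin{equation}\label{class}
A+A^\top\le2\mu I,\qquad\|N_i\|_2\le\nu\quad(i=1,\dots,q).
\end{equation}
There is no restriction on $n$ or $\|A\|_2$. Every system satisfies \eqref{class} for some $\mu$ and $\nu$. One choice serves for all Galerkin discretizations of the heat equation in \cite{JR}, and likewise for the wave equation there in energy coordinates. Below, $c$ denotes positive constants that depend only on $H,q,T,\mu,\nu$ and may change from line to line. Constants $c_\vartheta$ may also depend on a parameter $\vartheta$.

We write $\cL_A[X]=AX+XA^\top$ and equip $\R^{n\times n}$ with the trace norm $\|\cdot\|_*$. This is the norm that controls sums of truncated eigenvalues. With $\beta=2\nu$, condition \eqref{class} gives, in the induced operator norm,
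\begin{equation}\label{Rbound}
\|R(t,\xi)\|\le e^{2\mu T}\beta^{|\xi|},\qquad R(t,\xi):=e^{(t-t_k)\cL_A}\cL_{N_{i_k}}e^{(t_k-t_{k-1})\cL_A}\cdots\cL_{N_{i_1}}e^{t_1\cL_A}.
\end{equation}

\begin{proposition}\label{series}
For $X\in\R^{n\times n}$ and $t\le T$, we have
\begin{equation}\label{dyson}
\E\big[\Phi(t)X\Phi(t)^\top\big]=\int_{\Delta(t)}\fm_\rho(\xi)\,R(t,\xi)[X]\,d\xi.
\end{equation}
Moreover, $Q_T$ equals the Gramian $P_T$ of the system with coefficients $(A^\top,N_i^\top,C^\top)$ in place of $(A,N_i,B)$.
\end{proposition}
\begin{proof}
Replace $W_i^H(t)$ by $\delta^{-1}\int_t^{t+\delta}W_i^H(s)\,ds$ and let $\Phi_\delta$ be the resulting fundamental solution. The derivative of the new driver is stationary and Gaussian. Its covariance $\rho_\delta$ is the convolution of $\rho(|\cdot|)$ with a hat function of mass one, so $\rho_\delta\to\rho$ in $L^1(0,T)$ as $\delta\to0$. We iterate the variation of constants formula for $\Phi_\delta X\Phi_\delta^\top$ and take expectations termwise. This is allowed because the total variation of the new driver has all exponential moments. Isserlis' formula gives \eqref{dyson} for $\Phi_\delta$ and $\rho_\delta$.

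The right-hand side converges by Lemma \ref{pairing}. On the left, $\Phi_\delta(t)\to\Phi(t)$ almost surely, since solutions of Young equations depend continuously on the driver in H\"older norms of exponent larger than $1/2$ \cite{FV}. The same expansion for $\Phi_\delta^{\otimes4}$, together with Lemma \ref{pairing}, bounds the fourth moments uniformly in $\delta\le1$. Hence the expectations converge.

Finally, $X\mapsto\E[\Phi(t)^\top X\Phi(t)]$ is the Frobenius adjoint of the map in \eqref{dyson}. The adjoint of $R(t,\xi)$ is the operator $R(t,\bar\xi)$ of the transposed system, and reflection preserves $\fm_\rho$ and $d\xi$.
\end{proof}

Transposition preserves \eqref{class}. We therefore formulate all results for $P_T$, and they hold for $Q_T$ as well. The proposition also shows that $Q_T$ can be sampled from $p$ vector equations, which addresses the question of its tractability in \cite[Section 4.2.2]{JR}.

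\subsection{Closures and the main result}

For a word $\bi=(i_1,\dots,i_k)$, let $N_\bi=N_{i_1}\cdots N_{i_k}$, with $N_\emptyset=I$.

\begin{definition}\label{closure}
A \emph{Lyapunov closure of size $M$} consists of $b\in\R^M$, an integrable function $\omega:[0,T]\to\R^M$ and finitely many integrable functions $F^{\bi,\bj}:[0,T]\to\R^{M\times M}$ indexed by pairs of words. It assigns to each system the matrix $\hat P_T=\int_0^T\sum_\alpha\omega_\alpha(t)Z_\alpha(t)\,dt$, where
\begin{equation}\label{general}
\dot Z_\alpha=\cL_A[Z_\alpha]+\sum_{\alpha'}\sum_{\bi,\bj}F^{\bi,\bj}_{\alpha\alpha'}(t)\,N_\bi Z_{\alpha'}N_\bj^\top,\qquad Z_\alpha(0)=b_\alpha BB^\top.
\end{equation}
It has \emph{accuracy $\epsilon$} if $\|P_T-\hat P_T\|_*\le\epsilon\|B\|_F^2$ for all admissible systems of all dimensions. We denote by $M(\epsilon)$ the least size of a closure with accuracy $\epsilon$.
\end{definition}

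\begin{example}
For Stratonovich equations with $H=1/2$, the identity $\dot Z=\cL_A[Z]+\frac12\sum_i\cL_{N_i}^2[Z]$ is an exact closure of size one. Averaging over $M$ fixed piecewise linear driving paths, as in sampling or cubature with exact time integration, is a closure with diagonal $F^{\bi,\bj}$. Further examples are Galerkin polynomial chaos approximations of $\Phi BB^\top\Phi^\top$ and approximations of the noise by a Markov chain with $M$ states.
\end{example}

\begin{theorem}\label{main}
Let $H\in(1/2,1)$, $q\ge1$, $T>0$, $\mu\ge0$ and $\nu>0$. Then
\[
\lim_{\epsilon\to0}\frac{\log M(\epsilon)}{(\log(1/\epsilon))^{2/3}}=\gamma:=\frac32\Big(\frac{q\,\zeta(3)}{\pi^2H}\Big)^{1/3},
\]
where $\zeta$ is the Riemann zeta function. The limit is attained by the closures with constant coefficients in \eqref{lyap} below.
\end{theorem}

Equivalently, the best accuracy of $M$ equations is $\exp\big(-(1+o(1))(\gamma^{-1}\log M)^{3/2}\big)$. The upper bound on $M(\epsilon)$ follows from Theorem \ref{upper}, and the lower bound is Theorem \ref{lower}.

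\section{The Gramian of the noise}\label{sec4}

\subsection{Eigenvalues and eigenfunctions}

Let $w$ be a measure on $(0,\infty)$ whose Laplace transform $\varrho$ satisfies $\varrho\le2\rho$ on $(0,\infty)$. Let $g(s)\in L^2(w)$ be the function $\lambda\mapsto e^{-\lambda s}$, so that $\langle g(s),g(s')\rangle=\varrho(s+s')$. We introduce the time-weighted Gramian
\begin{equation}\label{S}
S=\int_0^Ts\;g(s)\otimes g(s)\,ds
\end{equation}
and denote its eigenvalues by $\sigma_1\ge\sigma_2\ge\dots$. Its trace is at most $c$. We have $S=UU^*$, where $U\phi=\int_0^T\phi(s)g(s)\,ds$ acts on $L^2((0,T),ds/s)$. Hence the nonzero $\sigma_j$ are also the nonzero eigenvalues of
\begin{equation}\label{hankel}
(U^*U\phi)(s)=s\int_0^T\varrho(s+s')\phi(s')\,ds'.
\end{equation}
Root-exponential spectra of Hankel operators go back to Widom \cite{Widom}. We prove the versions needed here and set
\[
\kappa=2\pi\sqrt H.
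\]
We use Ganelius' lemma in the form of \cite[Theorem 4.2]{TOS}: for $a>0$ there is a constant $c_a$ such that, for every $k$, there are $z_1,\dots,z_k\in(0,1)$ with
\begin{equation}\label{ganelius}
\max_{0\le z\le1}z^a\prod_{l=1}^k\Big|\frac{z-z_l}{z+z_l}\Big|\le c_ae^{-\pi\sqrt{ak}}.
\end{equation}

\begin{lemma}\label{eigup}
For $\vartheta\in(0,1)$, we have $\sigma_j\le c_\vartheta e^{-\vartheta\kappa\sqrt j}$, with $c_\vartheta$ independent of $w$.
\end{lemma}
\begin{proof}
For a unit vector $v$, the function $h(s)=\int v(\lambda)e^{-\lambda s}w(d\lambda)$ is analytic for $\operatorname{Re}s>0$, and $|h(s)|^2\le2\rho(2\operatorname{Re}s)$. Substitute $s=Tz^\vartheta$. Then $s^{1-H}h(s)$ is bounded by $c_\vartheta$ on the half-plane $\operatorname{Re}z>0$. Take the points in \eqref{ganelius} for $a=\vartheta^2H$. For $v$ in a subspace of codimension at most $k$, the function vanishes at these points, counted with multiplicity. Dividing by their Blaschke product and using the maximum principle, we obtain
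\[
|h(s)|\le c_\vartheta\,s^{H-1-\vartheta H}e^{-\pi\vartheta\sqrt{Hk}},\qquad0<s\le T.
\]
Thus $\langle v,Sv\rangle=\int_0^Ts\,h(s)^2ds\le c_\vartheta e^{-\vartheta\kappa\sqrt k}$ on this subspace. The min-max principle bounds $\sigma_{k+1}$, and $\sigma_1\le\trace S\le c$.
\end{proof}

\begin{lemma}\label{eiglow}
Let $\varrho=\rho$. Then $\log(1/\sigma_j)\sim\kappa\sqrt j$ as $j\to\infty$. Real orthonormal eigenfunctions $\phi_j$ of \eqref{hankel} satisfy
\begin{equation}\label{biorth}
\int_0^T\!\!\int_0^T\rho(s+s')\phi_j(s)\phi_l(s')\,ds\,ds'=\sigma_j\delta_{jl},\qquad\|\phi_j\|_\infty\le c\sqrt j.
\end{equation}
\end{lemma}
\begin{proof}
After the substitution $s=Te^{-x}$, operator \eqref{hankel} acts on $L^2(0,\infty)$ with the kernel
\[
c\,e^{-H(x+x')}\Big(2\cosh\frac{x-x'}2\Big)^{2H-2}.
\]
The Fourier transform of $(2\cosh(x/2))^{2H-2}$ at $y$ is $|\Gamma(1-H+\mathrm iy)|^2/\Gamma(2-2H)$. For $\vartheta\in(0,1)$, Stirling's formula shows that it dominates a positive multiple of $(2\pi/\vartheta)\operatorname{sech}(\pi y/\vartheta)$, the transform of $\operatorname{sech}(\vartheta x/2)$. Our operator therefore dominates $c_\vartheta$ times the positive trace class operator with kernel $e^{-H(x+x')}\operatorname{sech}(\vartheta(x-x')/2)$.

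Let $\mathfrak s_k=\sum_{j_1<\dots<j_k}\sigma_{j_1}\cdots\sigma_{j_k}$. Fredholm's formula and Cauchy's determinant yield
\[
\mathfrak s_k\ge\frac{c_\vartheta^k}{k!}\int_{(0,\infty)^k}e^{-2H\sum_lx_l}\prod_{l\ne l'}\tanh\frac{\vartheta|x_l-x_{l'}|}2\,dx.
\]
Put $X=\pi\sqrt{k/(\vartheta H)}$. The probability density $h(x)=\frac2X(1-x/X)$ on $(0,X)$ is at most one, has mean $X/3$ and satisfies $\|h\|_{L^2}^2=4/(3X)$. Moreover, $\int_\R|\log\tanh(\vartheta|x|/2)|\,dx=\pi^2/(2\vartheta)$. We insert $\prod_lh(x_l)$ into the integral and apply Jensen's inequality, followed by Young's convolution inequality. This gives
\[
\log\mathfrak s_k\ge-\frac{2HkX}3-\frac{2\pi^2k^2}{3\vartheta X}-O(k\log k)=-\frac{2\kappa}{3\sqrt\vartheta}k^{3/2}-O(k\log k).
\]
On the other hand, $\mathfrak s_k\le(\sigma_1\cdots\sigma_k)^\vartheta\exp(\sum_j\sigma_j^{1-\vartheta})$, and the sum is finite by Lemma \ref{eigup}. Letting $\vartheta\to1$ and using Lemma \ref{eigup} for the opposite inequality, we find $\sum_{j\le k}\log(1/\sigma_j)\sim\frac23\kappa k^{3/2}$. The summands are nondecreasing, so the $k$th one lies between their averages over $((1-\delta)k,k]$ and $(k,(1+\delta)k]$. Letting $k\to\infty$ and then $\delta\to0$ proves the asymptotics.

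The identity in \eqref{biorth} follows from the eigenvalue equation. For $\operatorname{Re}s>0$ and $s'>0$, we have $|s+s'|^2\ge|s|s'$. Hence the same equation extends $\phi_j$ analytically, with $|\phi_j(s)|\le c|s|^H/\sigma_j$. As a function of $x$, it is bounded by $c/\sigma_j$ on every unit disc with center in $[0,\infty)$. On any interval of length one in $[0,\infty)$, its Taylor polynomial at the midpoint of some degree $k\le c\sqrt j$ thus has error at most one. This polynomial has $L^2$-norm at most $2$ on the interval. By expansion in Legendre polynomials, it is bounded there by $2(k+1)$.
\end{proof}

\subsection{Counting products of eigenvalues}

Let $\fp(x)$ be the number of families $\alpha=(\alpha_{ij})_{1\le i\le q,\,j\ge1}$ of nonnegative integers with $Y(\alpha):=\sum_{i,j}\sqrt j\,\alpha_{ij}\le x$. The next lemma is a standard partition estimate of Hardy-Ramanujan type \cite{HR}.

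\begin{lemma}\label{count}
We have $\log\fp(L/\kappa)\sim\gamma L^{2/3}$ as $L\to\infty$.
\end{lemma}
\begin{proof}
Give $\alpha$ the probability $e^{-\theta Y(\alpha)}/\Xi$, where $\Xi=\prod_j(1-e^{-\theta\sqrt j})^{-q}$. The entries are then independent geometric variables. Set $a=2q\zeta(3)$. Comparison with integrals shows that, as $\theta\to0$, we have $\log\Xi\sim a\theta^{-2}$, $\E Y\sim2a\theta^{-3}$ and $\operatorname{Var}Y=O(\theta^{-4})$. Choose $\theta=(2a/x)^{1/3}$. Clearly, $\fp(x)\le e^{\theta x}\Xi$. For fixed $\delta>0$ and large $x$, Chebyshev's inequality gives $|Y-x|\le\delta x$ with probability at least $1/2$. Hence $\fp((1+\delta)x)\ge\frac12e^{(1-\delta)\theta x}\Xi$. It follows that $\log\fp(x)\sim\frac32(2a)^{1/3}x^{2/3}$, which is the claim.
\end{proof}

\section{Coupled Lyapunov equations for the exact Gramians}\label{sec5}

\subsection{Balancing and truncation of the noise}

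The construction depends only on $H,q,T$ and a large parameter $L$. We set $\ell=L^{3/4}$.

First, we discretize \eqref{rho} by the trapezoidal rule as in \cite{BM}. Let
\[
\lambda_k=e^{k/L},\qquad w_k=\frac{c_H}L\lambda_k^{2-2H},\qquad\tilde\rho(s)=\sum_kw_ke^{-\lambda_ks},
\]
where $k$ runs over the $d=O(L^2)$ integers with $|k|\le L^2/\min\{2H-1,2-2H\}$. By Poisson summation, the sum over all integers approximates $\rho(s)$, for every $s>0$, with relative error at most $2\sum_{l\ge1}|\Gamma(2-2H+2\pi\mathrm ilL)|/\Gamma(2-2H)\le ce^{-L}$. An omitted term has $L^1(0,T)$-norm at most $w_k\min\{T,1/\lambda_k\}$, and these numbers sum to at most $ce^{-L}$. For large $L$, we thus have
\begin{equation}\label{soe}
\tilde\rho\le2\rho\ \text{ on }(0,\infty),\qquad\|\rho-\tilde\rho\|_{L^1(0,T)}\le ce^{-L}.
\end{equation}

Second, let $\Lambda=\operatorname{diag}(\lambda_k)$, $g=(\sqrt{w_k})\in\R^d$ and $g(s)=e^{-s\Lambda}g$. A coordinate is called \emph{slow} if $\lambda_k\le e^\ell$ and \emph{fast} otherwise. We write $g(s)=(g_\rs(s),g_\rf(s))$ accordingly. We apply an orthogonal transformation to the slow coordinates such that
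\[
\int_0^Ts\,g_\rs(s)g_\rs(s)^\top ds=\operatorname{diag}(\tilde\sigma_1,\dots,\tilde\sigma_{d_\rs}),\qquad\tilde\sigma_1\ge\dots\ge\tilde\sigma_{d_\rs}>0.
\]
We keep the names $\Lambda$ and $g$ and number the fast coordinates $d_\rs+1,\dots,d$. The matrix $\Lambda$ remains symmetric and does not couple slow with fast coordinates. Lemma \ref{eigup} applies to the $\tilde\sigma_j$ by \eqref{soe}.

Third, we select the equations. For $j\le d_\rs$ and $\alpha\in\mathbb N_0^{q\times d}$, define
\[
E_j=\min\Big\{\ell,\max\Big\{1,\log\frac1{j^2\tilde\sigma_j}\Big\}\Big\},\qquad E(\alpha)=\sum_{i}\sum_{j\le d_\rs}E_j\alpha_{ij},\qquad|\alpha|_\rf=\sum_i\sum_{j>d_\rs}\alpha_{ij}.
\]
The retained indices are
\[
\cI=\big\{\alpha:\ E(\alpha)\le L,\ \ |\alpha|_\rf\le\sqrt L\big\}.
\]
They satisfy $|\alpha|:=\sum_{i,j}\alpha_{ij}\le2L$.

Let $\be_\alpha$, $\alpha\in\mathbb N_0^{q\times d}$, be orthonormal vectors. We define the lowering operators by $a_{ij}\be_\alpha=\sqrt{\alpha_{ij}}\,\be_{\alpha-1_{ij}}$, where $1_{ij}$ is a unit multi-index, and put $a_i(v)=\sum_jv_ja_{ij}$ for $v\in\R^d$. On vectors supported in $\{|\alpha|\le k\}$, the norm of $a_i(v)$ is at most $\sqrt k\|v\|_2$. Consider the symmetric matrices
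\[
K=\sum_{i,j,l}\Lambda_{jl}\,a_{ij}^\top a_{il}\ge0,\qquad G_i=a_i(g)+a_i(g)^\top,
\]
and let $\hat K,\hat G_i$ be their principal submatrices on $\cI$. The closure is
\begin{equation}\label{lyap}
\dot Z_\alpha=\cL_A[Z_\alpha]+\sum_{\alpha'\in\cI}\Big(\sum_{i=1}^q(\hat G_i)_{\alpha\alpha'}\cL_{N_i}[Z_{\alpha'}]-\hat K_{\alpha\alpha'}Z_{\alpha'}\Big),\qquad Z_\alpha(0)=\delta_{\alpha0}BB^\top,
\end{equation}
for $\alpha\in\cI$, with $\hat P_T=\int_0^TZ_0(t)\,dt$. The integrals $P_\alpha=\int_0^TZ_\alpha(t)\,dt$, among them $P_0=\hat P_T$, satisfy
\[
Z_\alpha(T)-\delta_{\alpha0}BB^\top=\cL_A[P_\alpha]+\sum_{\alpha'\in\cI}\Big(\sum_{i=1}^q(\hat G_i)_{\alpha\alpha'}\cL_{N_i}[P_{\alpha'}]-\hat K_{\alpha\alpha'}P_{\alpha'}\Big).
\]
This is the counterpart of the time-limited Lyapunov equation \cite[(20)]{JR} for $H=1/2$.

\subsection{Error analysis}

Let $\mathcal B$ be the normed algebra of linear maps on $(\R^{n\times n},\|\cdot\|_*)$. For a finite matrix, row or column $\mathcal X$ with entries in $\mathcal B$, we use the projective norm
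\[
\pn{\mathcal X}=\inf\Big\{\sum_l\|R_l\|\,\|X_l\|_2:\ \mathcal X=\sum_lR_l\otimes X_l,\ R_l\in\mathcal B,\ X_l\text{ real}\Big\}.
\]
It is submultiplicative and agrees with the norm of $\mathcal B$ for a single entry. We set
\[
\cV=-\mathrm{id}\otimes K+\sum_i\cL_{N_i}\otimes G_i,\qquad\cG=\cL_A\otimes I+\cV,
\]
and denote by $\hat\cG$ the restriction of $\cG$ to $\cI$. Then $Z_0(t)=(\be_0^\top e^{t\hat\cG}\be_0)[BB^\top]$. We begin with a stability estimate.

\begin{lemma}\label{stable}
For admissible systems, $t\le T$ and large $L$, we have $\pn{e^{t\hat\cG}}\le e^{c\sqrt L}$.
\end{lemma}
\begin{proof}
Let $v$ be supported in $\cI$, let $\tau>0$, and let $u_k$ be orthonormal eigenvectors of $\Lambda$ with $g=\sum_k\sqrt{w_k}u_k$. By the Cauchy-Schwarz inequality,
\[
\|a_i(g)v\|_2^2\le\sum_k\frac{w_k}{1+\tau\lambda_k}\ \sum_k(1+\tau\lambda_k)\|a_i(u_k)v\|_2^2\le c\tau^{2H-2}\big(2L\|v\|_2^2+\tau v^\top\hat Kv\big).
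\]
Here we used \eqref{soe} and the fact that the first sum equals $\int_0^\infty e^{-s}\tilde\rho(\tau s)\,ds$. Take $v=e^{-s\hat K/2}v_0$ and $\tau=Ls$. Since $v^\top\hat Kv\le\|v_0\|_2^2/s$, the right-hand side is at most $cL^{2H-1}s^{2H-2}\|v_0\|_2^2$. Together with the transposed estimate, this gives
\[
\|e^{-s'\hat K/2}\hat G_ie^{-s\hat K/2}\|_2\le cL^{H-1/2}\big(s^{H-1}+s'^{\,H-1}\big).
\]
We insert this bound and \eqref{Rbound} into
\[
e^{t\hat\cG}=\int_{\Delta(t)}R(t,\xi)\otimes e^{-s_k\hat K}\hat G_{i_k}\cdots\hat G_{i_1}e^{-s_0\hat K}\,d\xi,
\]
where $s_0,\dots,s_k$ are the gaps between $0,t_1,\dots,t_k,t$. The product $\prod_{l=1}^k(s_{l-1}^{H-1}+s_l^{H-1})$ is a sum of $2^k$ terms $\prod_{l=0}^ks_l^{p_l-1}$ with $p_l\in\{1,H,2H-1\}$ and $\sum_lp_l=kH+1$. By Dirichlet's formula, each of them has the integral $t^{kH}\prod_l\Gamma(p_l)/\Gamma(kH+1)$. The growth of the Mittag-Leffler function now yields
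\[
\pn{e^{t\hat\cG}}\le c\sum_{k\ge0}\frac{(cL^{H-1/2})^k}{\Gamma(kH+1)}\le c\exp\big(cL^{1-1/(2H)}\big)\le e^{c\sqrt L}.\qedhere
\]
\end{proof}

Next, we study the hierarchy before truncation. The matrix $K$ preserves $|\alpha|$, so
\[
\psi(t,\xi)=e^{-(t-t_k)K}G_{i_k}e^{-(t_k-t_{k-1})K}\cdots G_{i_1}e^{-t_1K}\be_0
\]
is a well-defined vector of finite support. We have
\[
[a_i(v),a_{i'}(v')^\top]=\delta_{ii'}\,v^\top v',\qquad e^{-sK}a_i(v)^\top=a_i(e^{-s\Lambda}v)^\top e^{-sK},\qquad g^\top g(s)=\tilde\rho(s).
\]
Induction on $|\xi|$ gives Wick's formula
\begin{equation}\label{wick}
\psi(t,\xi)=\sum_{\eta\subseteq\xi}\fm_{\tilde\rho}(\xi\setminus\eta)\prod_{(s,i)\in\eta}a_i(g(t-s))^\top\be_0.
\end{equation}
The finite set $\mathcal J=\{|\alpha|\le2L+1\}$ contains $\cI$ and all indices coupled to it. We define a column and a row indexed by $\mathcal J$ as the restrictions of
\[
\Psi(t)=\int_{\Delta(t)}R(t,\xi)\otimes\psi(t,\xi)\,d\xi,\qquad\Psi^\dagger(t)=\int_{\Delta(t)}R(t,\xi)\otimes\psi(t,\bar\xi)^\top d\xi.
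\]
Let $\Pi_\rs$ and $\Pi_\rf$ be the coordinate projections onto $\{E(\alpha)\ge L-\ell\}$ and $\{|\alpha|_\rf\ge\sqrt L-1\}$.

\begin{lemma}\label{tails}
For admissible systems, the integrals defining $\Psi$ and $\Psi^\dagger$ converge absolutely and are bounded in $t\le T$. For large $L$,
\[
\pn{\Pi_\rs\Psi(t)},\ \pn{\Psi^\dagger(t)\Pi_\rs}\le e^{-L/2+c\ell},\qquad\pn{\Pi_\rf\Psi(t)},\ \pn{\Psi^\dagger(t)\Pi_\rf}\le e^{-L^{5/4}/3}.
\]
\end{lemma}
\begin{proof}
For $\theta\in[0,\infty)^d$, define
\[
D_\theta\be_\alpha=\exp\Big(\frac12\sum_{i,j}\theta_j\alpha_{ij}\Big)\be_\alpha,\qquad h(\theta)=\int_0^T\Big(\sum_je^{\theta_j}g_j(s)^2\Big)^{1/2}ds.
\]
Applying $D_\theta$ to \eqref{wick} multiplies the $j$th coordinate of each $g(t-s)$ by $e^{\theta_j/2}$. We have $\|\prod_{l=1}^ka_{i_l}(v_l)^\top\be_0\|_2\le\sqrt{k!}\prod_l\|v_l\|_2$. Integrating a sum over $\eta\subseteq\xi$ amounts to integrating over $\eta$ and $\xi\setminus\eta$ independently. Lemma \ref{pairing} and the Cauchy-Schwarz inequality therefore give
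\begin{equation}\label{weighted}
\int_{\Delta(t)}\beta^{|\xi|}\|D_\theta\psi(t,\xi)\|_2\,d\xi\le c\sum_{k\ge0}\frac{(q\beta h(\theta))^k}{\sqrt{k!}}\le c\,e^{q^2\beta^2h(\theta)^2}.
\end{equation}
Since $\|g(s)\|_2=\tilde\rho(2s)^{1/2}\le cs^{H-1}$, we have $h(0)\le c$. With \eqref{Rbound}, this proves convergence and boundedness.

Now take $\theta_j=E_j$ for slow $j$ and $\theta_j=0$ for fast $j$. We split the integral of the slow part at $Te^{-\ell}$ and apply the Cauchy-Schwarz inequality with the weight $s$ on the upper interval. This yields
\[
h(\theta)\le c+ce^{\ell/2}e^{-H\ell}+\ell^{1/2}\Big(\sum_{j\le d_\rs}e^{E_j}\tilde\sigma_j\Big)^{1/2}\le c\,\ell^{1/2},
\]
because $e^{E_j}\tilde\sigma_j\le e\tilde\sigma_j+j^{-2}$. As $\|\Pi_\rs D_\theta^{-1}\|_2\le e^{-(L-\ell)/2}$, the first pair of estimates follows from \eqref{weighted}.

Finally, take $\theta_j=\ell$ for fast $j$ and $\theta_j=0$ for slow $j$. From $\|g_\rf(s)\|_2^2\le\exp(-se^\ell)\tilde\rho(s)$, we obtain $h(\theta)\le c+ce^{\ell/2-H\ell}\le c$. Now $\|\Pi_\rf D_\theta^{-1}\|_2\le e^{-\ell(\sqrt L-1)/2}$ gives the second pair.
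\end{proof}

Lemma \ref{tails} only shows that the discarded components have size about $e^{-L/2}$. To obtain the sharp constant, we show that the error in $Z_0$ is a product of two such terms.

\begin{theorem}\label{upper}
The closure \eqref{lyap} has size $|\cI|\le\exp\big((\gamma+o(1))L^{2/3}\big)$ as $L\to\infty$. There are $c$ and $L_0$, depending only on $H,q,T,\mu,\nu$, such that for $L\ge L_0$ and every admissible system
\[
\sup_{t\le T}\|Z(t)-Z_0(t)\|_*+\|P_T-\hat P_T\|_*\le e^{-L+cL^{3/4}}\|B\|_F^2.
\]
\end{theorem}
\begin{proof}
We first count the indices. Fix $\vartheta\in(0,1)$. By Lemma \ref{eigup}, there is $j_0$ independent of $L$ with $E_j\ge\min\{\ell,\vartheta\kappa\sqrt j\}$ for slow $j>j_0$. For $\alpha\in\cI$, the entries with $j\le j_0$ can be chosen in at most $(L+1)^{qj_0}$ ways. The entries that are fast or have $E_j=\ell$ sum to at most $2\sqrt L$, which leaves at most $(qd+1)^{2\sqrt L}$ choices. The remaining entries admit at most $\fp(L/(\vartheta\kappa))$ choices. Lemma \ref{count} and $\vartheta\to1$ give the bound on $|\cI|$.

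We turn to the error and restrict all matrices to $\mathcal J$. Let $\Pi$ be the coordinate projection onto $\cI$, and set $\cR=\Pi\cV(I-\Pi)$ and $\cR'=(I-\Pi)\cV\Pi$. We split $\cV=\cV_\rs+\cV_\rf$ into the parts acting on slow and on fast coordinates. The bounds on $\lambda_k$, $w_k$ and $|\alpha|$ give $\pn{\cV_\rs}\le e^{c\ell}$ and $\pn{\cV_\rf}\le e^{cL}$.

Suppose that $\cV_\rs$ couples $\alpha\in\cI$ with $\alpha'\notin\cI$. Then $|\alpha'|_\rf=|\alpha|_\rf$, so $E(\alpha')>L$. Since $E_j\le\ell$, we also have $E(\alpha)\ge L-\ell$. Likewise, if $\cV_\rf$ couples them, then $|\alpha'|_\rf>\sqrt L$ and $|\alpha|_\rf\ge\sqrt L-1$. Therefore
\[
\cR=\Pi_\rs\Pi\cV_\rs(I-\Pi)\Pi_\rs+\Pi_\rf\Pi\cV_\rf(I-\Pi)\Pi_\rf,
\]
and the analogous identity holds for $\cR'$. By Lemma \ref{tails}, for $s,s'\le T$ and large $L$,
\begin{equation}\label{residuals}
\pn{\cR\Psi(s)},\ \pn{\Psi^\dagger(s')\cR'}\le e^{-L/2+c\ell},\qquad\|\Psi^\dagger(s')\cR\Psi(s)\|\le e^{-L+c\ell}.
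\end{equation}

Separating the last point of $\xi$ in the definition of $\Psi$ gives the variation of constants form of $\Pi\dot\Psi=\Pi\cG\Psi$. Separating the first point in $\Psi^\dagger$ gives $\dot\Psi^\dagger\Pi=\Psi^\dagger\cG\Pi$. Consequently,
\[
\Pi\Psi(t)=e^{t\hat\cG}\be_0+\int_0^te^{(t-s)\hat\cG}\cR\Psi(s)\,ds,\qquad
\Psi^\dagger(t)\Pi=\be_0^\top e^{t\hat\cG}+\int_0^t\Psi^\dagger(s')\cR'e^{(t-s')\hat\cG}\,ds'.
\]
We take the entry $\alpha=0$ of the first identity and eliminate $\be_0^\top e^{(t-s)\hat\cG}$ by the second one. This leads to
\[
\Psi_0(t)-\be_0^\top e^{t\hat\cG}\be_0=\int_0^t\Psi^\dagger(t-s)\cR\Psi(s)\,ds-\int_0^t\!\!\int_0^{t-s}\Psi^\dagger(s')\cR'e^{(t-s-s')\hat\cG}\cR\Psi(s)\,ds'\,ds.
\]
By \eqref{residuals} and Lemma \ref{stable}, the norm of the right-hand side is at most $e^{-L+c\ell}$. By \eqref{wick}, we have $\Psi_0(t)=\int_{\Delta(t)}\fm_{\tilde\rho}(\xi)R(t,\xi)\,d\xi$. This differs from the exact map \eqref{dyson} by at most $ce^{-L}$, according to \eqref{soe} and Lemma \ref{pairing}. We apply both maps to $BB^\top$, use $\|BB^\top\|_*=\|B\|_F^2$ and integrate in time.
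\end{proof}

The choice $L=\log(1/\epsilon)+(\log(1/\epsilon))^{4/5}$ proves the upper bound in Theorem \ref{main}.

\section{Optimality}\label{sec6}

A closure of size $M$ passes only $M$ matrices from the past to the future. We turn this into a rank bound for a Hankel operator, as in the realization theory of bilinear systems \cite{Fliess}. The first step shows that time-invariant systems of large dimension can test a closure against time-dependent scalar coefficients. For bounded measurable $f:[0,T]\to\mathbb C^q$, set
\[
\chi_f(t)=\exp\Big(\frac12\sum_i\int_0^t\!\!\int_0^tf_i(s)f_i(s')\rho(|s-s'|)\,ds\,ds'\Big)=\int_{\Delta(t)}\fm_\rho(\xi)\prod_{(s,i)\in\xi}f_i(s)\,d\xi.
\]
Given a closure, let $z^f$ be the $\mathbb C^M$-valued solution of
\begin{equation}\label{scalar}
\dot z=\sum_\bi f_\bi(t)F^{\bi,\emptyset}(t)\,z,\qquad z(0)=b,\qquad\text{where }f_\bi=f_{i_1}\cdots f_{i_k}\text{ and }f_\emptyset=1.
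\end{equation}

\begin{lemma}\label{test}
If the closure has accuracy $\epsilon$ and $|f_i|\le\nu$ for all $i$, then
\[
\int_0^T|\chi_f(t)-\omega(t)^\top z^f(t)|\,dt\le2\epsilon.
\]
\end{lemma}
\begin{proof}
By dominated convergence, we may assume that $f$ is continuous. We identify $\R^3$ with $\mathbb C\oplus\R$ and set $v_0=(1,1)$, $v_1=(0,1)$ and $D_i(t)(z,x)=(f_i(t)z,0)$. For continuous $o:[0,T]\to\mathbb C$ with $|o|\le1$, let $O(t)$ be the real $3\times3$ matrix $v_1(o(t),0)^\top$. We extend $D_i$ and $O$ evenly and $2T$-periodically.

As the state space, we take the $\R^3$-valued trigonometric polynomials of period $2T$ and degree at most $k$, with the $L^2$ inner product. For a continuous periodic matrix function $D$, let $[D]$ denote multiplication by $D$ followed by orthogonal projection onto this space. Let $h_k$ be the Dirichlet kernel normalized in $L^2$. The system
\[
A=-\frac d{dx},\qquad N_i=[D_i],\qquad B=h_kv_0
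\]
is admissible, since $A$ is skew-symmetric, and $\|B\|_F^2=2$. Hence
\begin{equation}\label{tested}
\big|\trace\big([O](P_T-\hat P_T)\big)\big|\le2\epsilon.
\end{equation}
We have $e^{-tA}[D]e^{tA}=[D(\cdot+t)]$. Since $h_k^2$ is a Fej\'er kernel, every $v\in\R^3$ satisfies
\begin{equation}\label{fejer}
\sup_t\big\|[D(\cdot+t)](h_kv)-h_kD(t)v\big\|_{L^2}\to0\qquad(k\to\infty).
\end{equation}

We expand $e^{-tA}Z(t)e^{tA}$ by \eqref{dyson} and $e^{-tA}Z_\alpha(t)e^{tA}$ by Picard iteration of \eqref{general}. Each integrand is a scalar multiple of $XY^\top$, where $X$ and $Y$ result from applying finitely many operators $[D_i(\cdot+t_l)]$ to $B$. The series are dominated uniformly in $k$, by Lemma \ref{pairing} and by the integrability of the $F^{\bi,\bj}$. By \eqref{fejer}, we can thus pass to the limit in \eqref{tested} and obtain
\[
\Big|\int_0^T\trace\big(O(t)(Z^\infty(t)-\hat Z^\infty(t))\big)\,dt\Big|\le2\epsilon.
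\]
Here $Z^\infty$ and $\hat Z^\infty$ are the $3\times3$ matrices given by the above series for $Z$ and $\sum_\alpha\omega_\alpha Z_\alpha$, with $D_i(t_l)$ in place of $[D_i(\cdot+t_l)]$ and $v_0$ in place of $B$.

Since $D_i^\top v_1=0$, multiplication by $v_1$ from the right annihilates every term in which $Y$ contains a factor $D_i$. The $\mathbb C$-components of $Z^\infty(t)v_1$ and $\hat Z^\infty(t)v_1$ are therefore $\chi_f(t)$ and $\omega(t)^\top z^f(t)$. Taking the supremum over $o$ proves the claim.
\end{proof}

\begin{theorem}\label{lower}
As $\epsilon\to0$, we have $\log M(\epsilon)\ge(\gamma-o(1))(\log(1/\epsilon))^{2/3}$. In particular, no Lyapunov closure is exact for all admissible systems.
\end{theorem}
\begin{proof}
Consider a closure of size $M$ and accuracy $\epsilon=e^{-L}$. All conditions on $L$ below are independent of the closure. Let $T_0=T/3$, and take $\sigma_j,\phi_j$ from Lemma \ref{eiglow} for the horizon $T_0$. For families $x=(x_{ij})$ and $y=(y_{ij})$ of complex numbers of modulus one, with $i\le q$ and $j\le L^2$, define
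\[
f_i(T_0-s)=L^{-4}\sum_jx_{ij}\phi_j(s),\qquad f_i(T_0+s)=L^{-4}\sum_jy_{ij}\phi_j(s),\qquad0<s<T_0,
\]
and set $f=0$ elsewhere. By \eqref{biorth}, we have $|f_i|\le c/L\le\nu$ for large $L$. For $t\ge2T_0$, we further obtain
\[
\chi_f(t)=h(x)h(y)\,\mathcal K(x,y),\qquad\mathcal K(x,y)=\exp\Big(L^{-8}\sum_{i,j}\sigma_jx_{ij}y_{ij}\Big).
\]
The factors $h(x)$ and $h(y)$ come from the squares $(0,T_0)^2$ and $(T_0,2T_0)^2$ in the definition of $\chi_f$. They tend to one uniformly, so $|h|\ge1/2$ for large $L$.

The vector $z^f(T_0)\in\mathbb C^M$ depends only on $x$. The propagator of \eqref{scalar} after time $T_0$ depends only on $y$. Hence $\int_{2T_0}^T\omega(t)^\top z^f(t)\,dt$ is a sum of $M$ products of a function of $x$ and a function of $y$. By Lemma \ref{test}, the kernel $\mathcal K$ is thus uniformly within $8\epsilon/T_0$ of a kernel of rank at most $M$.

We regard both kernels as integral operators on the torus with normalized Haar measure. The monomials are orthonormal there, so the Taylor expansion of $\mathcal K$ shows that its nonzero singular values are
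\[
s_\alpha=\prod_{i,j}\frac{(L^{-8}\sigma_j)^{\alpha_{ij}}}{\alpha_{ij}!}.
\]
At most $M$ of them can exceed $8\epsilon/T_0$.

Fix $\vartheta\in(0,1)$ and let $j_0=\lceil(\log L)^3\rceil$. Consider those $\alpha$ with $\sum_{i,j}\sqrt j\,\alpha_{ij}\le\vartheta^2L/\kappa$ and $\alpha_{ij}=0$ for $j\le j_0$. Since $\kappa>1$, they are supported on $j\le L^2$ and satisfy $\alpha_{ij}\le L$. For large $L$, Lemma \ref{eiglow} gives
\[
\log\frac1{s_\alpha}\le\sum_{i,j}\alpha_{ij}\Big(\log\frac1{\sigma_j}+9\log L\Big)\le\frac\kappa\vartheta\sum_{i,j}\sqrt j\,\alpha_{ij}\le\vartheta L.
\]
So $s_\alpha\ge\epsilon^\vartheta>8\epsilon/T_0$ for all these $\alpha$. Counting them, we find
\[
M\ge\fp(\vartheta^2L/\kappa)\,(L+1)^{-qj_0}.
\]
Lemma \ref{count} and $\vartheta\to1$ complete the proof, and with it that of Theorem \ref{main}.
\end{proof}

\section{Consequences for model reduction}\label{sec7}

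The matrix $\hat P_T$ from \eqref{lyap} is symmetric. It can replace the empirical Gramian in the reduction procedure of \cite{JR}, and it comes with deterministic guarantees. We use \cite[Proposition 4.3]{JR}: if $x(0)=0$ and $u$ is deterministic, then
\begin{equation}\label{dominant}
\sup_{t\le T}\E\langle x(t),v\rangle^2\le v^\top P_Tv\,\|u\|_{L^2(0,T)}^2\qquad(v\in\R^n).
\end{equation}

\begin{proposition}
Let \eqref{sys} be admissible, with $x(0)=0$ and deterministic $u\in L^2(0,T)$. Let $L$ be such that \eqref{lyap} has accuracy $\epsilon$. Denote the decreasingly ordered eigenvalues of $P_T$ and $\hat P_T$ by $p_k$ and $\hat p_k$. Let the columns of $V\in\R^{n\times r}$ be orthonormal eigenvectors for $\hat p_1,\dots,\hat p_r$.
\begin{itemize}
\item[(i)] We have $\sum_k|p_k-\hat p_k|\le\epsilon\|B\|_F^2$ and
\[
\sup_{t\le T}\E\|x(t)-VV^\top x(t)\|_2^2\le\Big(\sum_{k>r}\hat p_k+\epsilon\|B\|_F^2\Big)\|u\|^2_{L^2(0,T)}.
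\]
\item[(ii)] Let $y_r$ be the output of the reduced system $(V^\top AV,V^\top N_iV,V^\top B,CV)$ with zero initial state. Let $\hat P^e_T$ result from \eqref{lyap} for the direct sum of both systems, with the stacked input matrix $B_e$, and set $C_e=[C\ \ {-CV}]$. Then
\[
\sup_{t\le T}\E\|y(t)-y_r(t)\|_2^2\le\Big(\trace(C_e\hat P_T^eC_e^\top)+\epsilon\|C_e\|_2^2\|B_e\|_F^2\Big)\|u\|^2_{L^2(0,T)}.
\]
\end{itemize}
\end{proposition}
\begin{proof}
The first claim is Lidskii's inequality. For the second, we sum \eqref{dominant} over the discarded eigenvectors and use $|\trace((I-VV^\top)(P_T-\hat P_T))|\le\epsilon\|B\|_F^2$. Condition \eqref{class} is inherited by the reduced system and by the direct sum. Applying \eqref{dominant} to the direct sum, with $v$ running over the rows of $C_e$, gives (ii).
\end{proof}

\begin{remark}
Theorem \ref{main} is an asymptotic statement for a fixed horizon. Its lower-order terms depend on $H,q,T,\mu,\nu$, and we have not assessed them numerically. Infinite-horizon Gramians need not exist, since $\E\Phi(t)^2=\exp(2At+2N_1^2t^{2H})$ for $n=q=1$. Each equation in \eqref{lyap} has an $n\times n$ unknown, as for $H=1/2$, and we do not analyze solvers for these equations. The lower bound concerns closures that serve all admissible systems. An individual system may require fewer equations.
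\end{remark}

\begin{thebibliography}{99}
\bibitem{BB} C. Bayer and S. Breneis. Markovian approximations of stochastic Volterra equations with the fractional kernel. arXiv:2108.05048, 2021.
\bibitem{BR} P. Benner and M. Redmann. Model reduction for stochastic systems. \emph{Stoch. Partial Differ. Equ. Anal. Comput.} 3, 2015.
\bibitem{BM} G. Beylkin and L. Monz\'on. Approximation by exponential sums revisited. \emph{Appl. Comput. Harmon. Anal.} 28, 2010.
\bibitem{CLSW} Y. Cai, T. Li, J. Shao, and Z. Wang. Analysis of the closure approximation for a class of stochastic differential equations. \emph{Numer. Math. Theor. Meth. Appl.} 10, 2017.
\bibitem{Fliess} M. Fliess. Matrices de Hankel. \emph{J. Math. Pures Appl.} 53, 1974.
\bibitem{FV} P. K. Friz and N. B. Victoir. \emph{Multidimensional Stochastic Processes as Rough Paths}. Cambridge University Press, 2010.
\bibitem{HR} G. H. Hardy and S. Ramanujan. Asymptotic formulae for the distribution of integers of various types. \emph{Proc. London Math. Soc.} 16, 1917.
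\bibitem{HDW} Z. Huang, Z. Ding, K. Wang, J. Kaye, X. Li, and L. Lin. Provably efficient long-time exponential decompositions of non-Markovian Gaussian baths. arXiv:2603.25708, 2026.
\bibitem{JR} N. Jamshidi and M. Redmann. (Empirical) Gramian-based dimension reduction for stochastic differential equations driven by fractional Brownian motion. arXiv:2307.04614, 2023.
\bibitem{Kubo} R. Kubo. A stochastic theory of line shape. \emph{Adv. Chem. Phys.} 15, 1969.
\bibitem{MSHP} F. Mascherpa, A. Smirne, S. F. Huelga, and M. B. Plenio. Open systems with error bounds: spin-boson model with spectral density variations. \emph{Phys. Rev. Lett.} 118, 100401, 2017.
\bibitem{Moore} B. C. Moore. Principal component analysis in linear systems: controllability, observability, and model reduction. \emph{IEEE Trans. Automat. Control} 26, 1981.
\bibitem{RR} M. Redmann and S. Riedel. Exact dimension reduction for rough differential equations. arXiv:2306.17579, 2023.
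\bibitem{Song} Y. Song. The cost of long memory: state, context, and stability complexity in sequence models. arXiv:2610.08816, 2026.
\bibitem{TOS} K. Tanaka, T. Okayama, and M. Sugihara. An optimal approximation formula for functions with singularities. arXiv:1610.06844, 2016.
\bibitem{TK} Y. Tanimura and R. Kubo. Time evolution of a quantum system in contact with a nearly Gaussian-Markoffian noise bath. \emph{J. Phys. Soc. Japan} 58, 1989.
\bibitem{Vadimov} V. Vadimov. On truncations of hierarchical equations of motion for finite-dimensional systems. arXiv:2604.22568, 2026.
\bibitem{VA} I. Vilkoviskiy and D. A. Abanin. A bound on approximating non-Markovian dynamics by tensor networks in the time domain. arXiv:2307.15592, 2023.
\bibitem{Widom} H. Widom. Hankel matrices. \emph{Trans. Amer. Math. Soc.} 121, 1966.
\end{thebibliography}

\end{document}
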